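# The premultiplier method without the non-degeneracy assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Orlin's scaling premultiplier method, and its fast implementation by Aggarwal, Kaplan, Orlin and Tarjan, perturb the supplies so that the ratio test never has a tie. We ask what happens if the perturbation is omitted.

We first construct networks with $n$ nodes and $O(n)$ arcs on which one scaling phase makes $2^{\Omega(n)}$ pivots. This is a worst case over the two choices that the method then leaves open: the node from which to pivot, and the blocking arc that leaves.

We then give a deterministic premultiplier method that is strongly polynomial for every choice of leaving arcs. On a network with $m$ arcs and no parallel arcs it makes $O(n^2\cdot\min\{m,\,n\log^3 n\}\cdot\min\{\log (nC),\,m\})$ pivots, where $C$ bounds the absolute costs if they are integral and is infinite otherwise. On dense networks this is within a factor $O(\log^3 n)$ of Orlin's bound for the perturbed problem.

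**Keywords:** Network flows, simplex algorithm, premultipliers, degeneracy, stalling.

## 1 Introduction

Minimum cost flow problems are often highly degenerate, so a network simplex pivot often has several arcs that could leave the basis. The usual remedy is to perturb the supplies or, equivalently, to maintain the strongly feasible bases of Cunningham [5]. Either device prescribes the leaving arc.

Let $G=(N,A)$ be a connected network with $n\ge2$ nodes and $m$ arcs. It has no loops and at most one arc from any node to any other. Arc $(i,j)$ has cost $c_{ij}$ and a positive capacity. We assume that the minimum cost is finite and that a feasible basis is given. If the costs are integral, $C\ge 1$ bounds their absolute values. Otherwise $C=\infty$.

The premultiplier method of Orlin [14] makes $O(nm)$ pivots in each of $O(\min\{\log(nC),m\log n\})$ scaling phases. Aggarwal, Kaplan, Orlin and Tarjan [1] and Tarjan [16] implement a phase in $O(nm\log n)$ time. Much faster algorithms now exist [3], but they are not simplex methods. In [1] non-degeneracy is described as critical, although every step of the method makes sense without it. Is the assumption needed by the method, or only by its analysis? If the method needs it, can premultipliers be used in a way that does not?

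Earlier work does not settle either question. Cunningham [6] showed that the network simplex method can stall exponentially, but under an entering rule that is not constrained by scaling. The anti-stalling rules of [2], [6] and [12] control the leaving variable as well as the entering one. Magnanti and Orlin [13] gave rules for linear programming that leave the choice among ties free, and proved that they terminate. For the maximum flow problem, the rule of Goldfarb and Hao [9] is polynomial however ties are broken. We know of no published polynomial bound of this kind for minimum cost flows.

We answer both questions.

* Without the perturbation, the method of [1] has executions in which one phase makes $2^{\Omega(n)}$ pivots (Theorem 1).
* A modified method reaches an optimal basis in $O(n\cdot\min\{\log(nC),m\})$ rounds of at most $4nm$ pivots each, whichever blocking arcs leave (Theorem 2).
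* A greedy choice of the entering arc also limits each round to $O(n^2\log^3 n)$ pivots (Theorem 3).

A *basis* $B=(T,L,U)$ consists of a spanning tree $T$ and the sets $L$ and $U$ of nontree arcs at their lower and upper bounds. The *reversal* of $(i,j)$ is an arc $(j,i)$ of cost $-c_{ij}$. Let $R(B)$ consist of the arcs of $L$, the reversals of the arcs of $U$, and both orientations of every tree arc. If $B$ is non-degenerate, $R(B)$ is the residual network. The *reduced cost* of $(i,j)$ under potentials $\pi$ is $c^\pi_{ij}=c_{ij}-\pi(i)+\pi(j)$. *Simplex multipliers* are potentials that make this zero on $T$. The basis is *optimal* if its simplex multipliers make it nonnegative on $R(B)$, or equivalently if $R(B)$ has no negative cycle.

In a *pivot*, a nontree arc $e\in R(B)$ enters. Its basic cycle $W$, oriented along $e$, must have negative cost. An arc of $W$ is *blocking* if its residual capacity is minimum. Flow is sent around $W$ and some blocking arc $f$ leaves; possibly $f=e$. In all cases $R(B)$ gains the reversal of $e$ and loses $f$.

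Section 2 reviews the premultiplier method. Section 3 gives the exponential example. Section 4 presents the modified method, and Section 5 improves it on dense networks. Section 6 concludes.

## 2 The Premultiplier Method

Root the tree at a node called the *p-root*. Potentials $\pi$ are *premultipliers* if every tree arc, oriented toward the p-root, has nonpositive reduced cost. A node is *eligible* if all arcs on its tree path to the p-root have reduced cost zero. Hence every tree arc oriented out of an eligible node has nonnegative reduced cost.

The following lemma is due to Orlin [14]. We include the proof to show that it does not involve the flow.

**Lemma 1** *Let $\pi$ be premultipliers, let $i$ be eligible, and let $(i,j)\in R(B)$ be a nontree arc of negative reduced cost. Then every arc of its basic cycle $W$ has nonpositive reduced cost, so $W$ has negative cost. If any arc $(v,w)$ of $W$ leaves, then $\pi$ are premultipliers for the new tree with p-root $v$.*

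**Proof:** Since $i$ is eligible, we may move the p-root to $i$. Then $W$ consists of $(i,j)$ and arcs directed toward the p-root, which proves the first claim. After the pivot, $W-(v,w)$ is a path directed toward $v$. For the tree arcs off $W$, the direction toward the p-root does not change. □

A *raise with mesh $\theta$* adds the same amount to the premultipliers of all nodes in the eligible set $S$. The amount is the least positive one that either brings the reduced cost of a tree arc entering $S$ to zero, or brings some premultiplier in $S$ to a multiple of $\theta$. A raise preserves the premultiplier property.

The method of [1] starts from simplex multipliers. At the start of a phase, $-\epsilon$ is the least reduced cost of a residual arc. The phase repeats the following step.

> Each eligible node advances its *CurrentArc* pointer, if necessary, to an outgoing nontree residual arc of reduced cost at most $-\epsilon/4$. If some eligible node finds such an arc, one such node is chosen and its arc enters. Otherwise a raise with mesh $\epsilon/4$ is performed.

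A node's pointer is reset when its premultiplier reaches a multiple of $\epsilon/4$. The phase ends when a raise would leave no node unraised.

For non-degenerate problems, a premultiplier increases by $O(n\epsilon)$ in a phase, and the phase makes $O(nm)$ pivots, however the nodes are chosen [1], [14]. By an *execution* of the unperturbed method we mean any sequence of legal choices of the node and of the blocking arc that leaves.

## 3 An exponential scaling phase

**Theorem 1** *For every $k\ge2$ there is a network with $O(k)$ nodes and arcs, zero supplies, unit capacities and integral costs with $C\le 2^k$, together with a feasible basis, that has the following property. In some execution of the unperturbed method, the first phase makes at least $2^k-1$ consecutive degenerate pivots at a non-optimal flow.*

We first prescribe which nodes are raised at each step, using a Gray code. We then add auxiliary nodes that make this schedule legal. The schedule is periodic at every scale, so $O(k)$ auxiliary nodes can serve exponentially many steps. The use of pairs of nodes with doubling periods is in the spirit of Zadeh's networks [17].

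**The schedule.** There are two *main nodes* $v_{j,0}$ and $v_{j,1}$ of each *rank* $j=0,\dots,k+3$. For every integer $t$ let

$$g_j(t)=\left\lfloor \frac{t+2^j}{2^{j+1}}\right\rfloor \bmod 2,\qquad X_t=\{v_{j,g_j(t)}: 0\le j\le k+3\}.$$

Rank $j$ *switches* at $t$ if $g_j(t)\ne g_j(t-1)$. This happens exactly when $t$ is an odd multiple of $2^j$. Thus a node of rank $j$ is alternately inside and outside $X_t$ for runs of $2^{j+1}$ consecutive values of $t$.

The execution consists of *steps* $t=1,\dots,2^k-1$. At each step exactly one rank switches, and that rank is less than $k$. Step $t$ ends by raising $X_t$ by one unit. So at the start of step $t$, a main node $y$ will have premultiplier

$$d_t(y)=|\{s: 1\le s<t,\ y\in X_s\}|.$$

Let $F_t$ be the graph that joins two main nodes of adjacent ranks if both are in $X_t$ or both are outside it. It consists of two disjoint paths.

Step $t$ contains the following *events*. Each has one or two *users*, a *holder*, and a *lead time* $\lambda$.

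* There is one *lift*. Its user is the node of $X_{t-1}-X_t$, its holder is the node of $X_t-X_{t-1}$, and $\lambda=2$.
* There is one *relink* for each edge of $F_t-F_{t-1}$. Its users are the ends of the edge. If these have ranks $j$ and $j+1$, then $\lambda=2^{j+2}+2$.

To define the holder of a relink, consider the interval $I=[t-\lambda,\ t+2^{j+1}-1]$. It contains at most $2^{j+3}$ integers, and hence at most one multiple of $2^{j+3}$. So at least one of the ranks $j+3$ and $j+4$ does not switch in $I$. Both ranks exist, because $j\le k-1$. Take the smaller rank that does not switch. The holder is its node that lies outside $X_s$ for all $s\in I$.

**Lemma 2**

(i) *For an event of step $t$, each user belongs to at least two of the sets $X_{t-\lambda},\dots,X_{t-1}$, and the holder belongs to none.*

(ii) *If the edge of a relink of step $t$ belongs to all of $F_t,\dots,F_s$, then its holder is not in $X_s$.*

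(iii) *The events can be partitioned into at most $130k$ classes as follows. Two events of one class, in steps $t<t'$, have the same users, holder and lead time. They satisfy $t'-t>\lambda$, and $d_{t'}-d_t$ takes a single value on the users and the holder.*

**Proof:** (i) For a lift this holds because runs have length at least 2. For a relink, a node of rank $r$ is in $X_s$ for at least two of any $2^{r+1}+2$ consecutive values of $s$. The holder is outside $X_s$ by its definition.

(ii) The edge disappears when rank $j$ next switches, if not earlier. Hence $s<t+2^{j+1}$, and so $s\in I$.

(iii) Put two lifts of rank $j$ in one class if their steps agree modulo $2^{j+2}$. This gives two classes for each $j$. Put two relinks of the same edge, between ranks $j$ and $j+1$, in one class if their steps agree modulo $2^{j+6}$. Such steps are multiples of $2^j$, and each creates two edges between these ranks. This gives at most 128 classes for each $j$.

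In both cases the modulus exceeds $\lambda$, and it is a period of $g_r$ for every rank $r$ used in defining the event. Hence the users and the holder agree, and $d_{t'}-d_t=(t'-t)/2$ on each of them. □

**The network.** For each class we create a node $o$, called a *port*. Let $t$ be the step of the first event in the class. For each user $p$ we add an arc $(p,o)$ of cost $d_t(p)$. For the holder $w$ we add an arc $(w,o)$ of cost $d_t(w)+1$.

We also create one port for each edge of $F_0$, and one for the pair $\{v_{0,0},v_{0,1}\}$. Each of these has arcs of cost zero from its two main nodes, and has no holder. No arc leaves a port.

For an arc $(y,o)$, call $\pi(y)-c_{yo}$ the *reach* of $y$ at $o$. The reduced cost of the arc is $\pi(o)$ minus this reach. By Lemma 2(iii), if $o$ is the port of an event of step $t$ and $\pi=d_t$ on the main nodes, then

$$\text{reach of each user}=\text{reach of the holder}+1. \tag{1}$$

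A port with one tree arc $(y,o)$ is a *leaf attached to* $y$. A port with two tree arcs is a *link* between their tails. We regard links as edges on the main nodes.

In the initial tree, the ports without holders are links. They connect all the main nodes, which therefore have a common simplex multiplier. We take it to be $0=d_1$. Every other port is a leaf. It is attached to its holder if no user's reach exceeds the holder's by more than 1. Otherwise it is attached to a user of largest reach. In both cases its arcs have reduced cost at least $-1$.

Two additions complete the network.

1. Let $a=v_{k+3,1}$, which lies in none of $X_1,\dots,X_{2^k-1}$. Add a node $a'$, a tree arc $(a,a')$ of cost 0, and a nontree arc $(a',a)$ of cost $-4$. Neither arc will take part in a pivot.
2. Subdivide each arc $(y,o)$ by a private node $y_o$. The arc $(y,y_o)$ has cost zero and stays in the tree throughout. Thus $y_o$ always has the same premultiplier and eligibility as $y$, and we continue to write $(y,o)$ for $(y_o,o)$. Now every node has at most one outgoing nontree arc.

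All supplies are zero, all capacities are 1, and the initial flow is zero. This flow is not optimal, because of the cycle through $a$ and $a'$. The size of the network and its costs are as claimed.

The first phase has $\epsilon=4$, so its mesh is 1. All premultipliers are integers, so every raise is by exactly one unit. Since the flow is zero, every arc that a basic cycle traverses backward is blocking. When such an arc $(y,o)$ leaves, the pivot is degenerate and $o$ becomes the p-root.

**The pivots.** We maintain the following conditions at the start of step $t$. They hold for $t=1$.

* **(A)** $\pi=d_t$ on the main nodes. All tree arcs have reduced cost zero, so all nodes are eligible.
* **(B)** Every port is a leaf or a link. The links form a tree consisting of $F_{t-1}$ and one more edge.
* **(C)** Arcs into leaves have reduced cost at least $-1$. Arcs into links have nonnegative reduced cost.

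Lemma 3 below shows that, when an event is due, its port is a leaf attached to its holder. By (1), the arcs from its users then have reduced cost $-1$. Step $t$ has three parts.

*Relinking.* Carry out the relinks of step $t$ in any order. Consider one with users $p,q$, holder $w$ and port $o$. Since $F_t$ is a forest containing the new edge $\{p,q\}$, the path of links from $p$ to $q$ contains a link $o'$ that is not in $F_t$. Deleting $o'$ would split the tree in two. Name the users so that $p$ is on the same side as $w$, and let $y$ be the end of $o'$ on the side of $q$.

1. Enter $(q,o)$. Its cycle runs from $q$ through $o$, $w$, $o'$ and $y$ back to $q$, so it traverses $(y,o')$ backward. Let $(y,o')$ leave. The nodes on the side of $p$ remain eligible.
2. Enter $(p,o)$. Its cycle traverses $(w,o)$ backward. Let $(w,o)$ leave.
3. Now $o$ is the p-root and both of its tree arcs have reduced cost $-1$. So $o$ is the only eligible node. It has no outgoing nontree residual arc, and the method raises it.

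All tree arcs again have reduced cost zero. The link $o$ has replaced $o'$, which is now a leaf, and (C) still holds. After all the relinks, the links consist of $F_t$ and one more edge. That edge must join $X_t$ to its complement.

*Cleaning.* Suppose a leaf $o$ has an arc $(y,o)$ of reduced cost $-1$, where $y\in X_t$ or $y$ is the holder of $o$. Enter this arc, and let the old tree arc of $o$ leave. Then $o$ alone is eligible, and the method raises it. All arcs into $o$ now have nonnegative reduced cost. Repeat until no such leaf remains. At that point every arc from $X_t$ to a port has nonnegative reduced cost.

*Lifting.* Let $p\notin X_t$ be the user of the lift, $w\in X_t$ its holder and $o$ its port. Let $o'$ be the link between $X_t$ and its complement, and let $y$ be its end outside $X_t$. Enter $(p,o)$. Its cycle traverses $(y,o')$ backward. Let $(y,o')$ leave.

The eligible set now consists of $X_t$, its private nodes, and the ports joined to it by tree arcs. These ports include $o$ and $o'$. No nontree arc out of an eligible node has negative reduced cost, so the method raises this set.

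Conditions (A) and (B) now hold for $t+1$, with $o$ as the extra link. For (C), only arcs out of $X_t$ have lost reduced cost. They were nonnegative and have lost at most 1. A nontree arc into a link comes from the holder of the relink that created it, and by Lemma 2(ii) that holder is not in $X_t$. So (C) holds as well.

**Lemma 3** *Suppose the execution has proceeded as described up to an event of step $t$. Then the port $o$ of this event is a leaf attached to its holder $w$.*

**Proof:** Let $t_0=\max\{1,t-\lambda\}$. By Lemma 2(i), the reach of $w$ has a constant value $r$ from the start of step $t_0$ until the event. By (1), the users have reach $r+1$ at the event, and so at most $r+1$ before it.

We first find a moment at which $o$ is a leaf attached to $w$. If $t-\lambda<1$, this is true initially, by the choice of the initial tree. Otherwise, by Lemma 2(i), the users have reach at most $r-1$ until the last raise of step $t_0$. During that time $o$ is not a link. Indeed, a link has a tree arc from a user, which would give $\pi(o)\le r-1$, whereas (C) requires $\pi(o)\ge r$. So $o$ is a leaf. After the cleaning of step $t_0$ we have $\pi(o)\ge r$, and its tree arc can only be $(w,o)$.

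From that moment on nothing disturbs $o$. By Lemma 2(iii), no other event of its class intervenes. It is not raised together with $w$, since $w$ is not raised.

It is not cleaned either. As $\pi(o)=r$, an arc of reduced cost $-1$ must come from a user whose reach is already $r+1$. Such a user is not raised again before the event, so it causes no cleaning before step $t$. Within step $t$, relinks precede the cleaning, and the user of the lift is not in $X_t$. □

**Proof of Theorem 1:** By induction and Lemma 3, all $2^k-1$ steps can be carried out. Every entering arc has an eligible tail and reduced cost $-1=-\epsilon/4$. Every raise occurs when no eligible node has an arc that could enter.

It remains to check the pointers. The reduced cost of an arc decreases only when its tail is raised, and our arcs leave the tree only with reduced cost zero. So an entering arc has been a nontree arc of negative reduced cost ever since its tail was last raised, or since the start. Every raise resets the pointers of the raised nodes, so the pointer has not passed this arc. It is the only outgoing nontree arc of its private tail, and we select it by choosing that node.

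The node $a$ is never raised, so the phase does not end during these steps. Each step makes at least one pivot, and all the pivots are degenerate. □

## 4 A premultiplier method for arbitrary leaving arcs

In Section 3 the premultipliers drift exponentially far, and arcs of very large initial reduced cost come to enter the tree. To prevent this we keep two vectors of potentials. The first, $\pi$, is fixed during a *round* and decides which arcs may enter. The second, $\rho$, supplies the premultipliers. The outer loop follows the cancel-and-tighten algorithm of Goldberg and Tarjan [8], applied to $R(B)$ in place of the residual network.

Let $\epsilon(B)$ be the negative of the minimum mean cost of a cycle in $R(B)$. A tree arc and its reversal form a cycle of cost zero. Hence $\epsilon(B)\ge0$, with equality exactly when $B$ is optimal.

A round starts with $\epsilon=\epsilon(B)>0$ and with potentials $\pi$ such that $z=c^\pi$ is at least $-\epsilon$ on $R(B)$. Put $\theta=\epsilon/2$. Within the round, reduced cost means $z_{ij}-\rho(i)+\rho(j)$, and we use the following terms.

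* The *level* of node $i$ is $\ell(i)=\lfloor\rho(i)/\theta\rfloor$.
* A *candidate* is an arc of the current $R(B)$ with $z_{ij}\le-\theta$.
* A nontree candidate $(i,j)$ is *admissible* if $\ell(j)\le\ell(i)$.
* A node is *marked* once it has been raised in the round.

```
begin
  π := 0;
  while ε(B) > 0 do
  begin
    ε := ε(B);  θ := ε/2;
    give each arc of R(B) the length c^π + ε;
    δ(i) := least length of a path starting at i, possibly empty;
    π := π + δ;  z := c^π;
    choose ρ with min ρ = 0 so that π + ρ are simplex multipliers;
    unmark all nodes and choose any p-root;
    while some node is unmarked do
      if some eligible node has an outgoing admissible arc then
        enter such an arc and let any blocking arc leave
      else
        raise ρ with mesh θ and mark the raised nodes;
  end
end
```

Figure 1: The modified premultiplier method

The lengths in Figure 1 create no negative cycle, so $\delta$ is well defined. The inequalities $\delta(i)\le c^\pi_{ij}+\epsilon+\delta(j)$ give $z\ge-\epsilon$ on $R(B)$. An admissible arc has $\rho(j)-\rho(i)<\theta$, so its reduced cost is negative. By Lemma 1, every pivot is a legal simplex pivot for the original costs.

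During a round $R(B)$ gains only reversals of candidates, and these have $z\ge\theta$. Therefore the set of candidates only shrinks, $z\ge-\epsilon$ remains true on $R(B)$, and $|z|\le\epsilon$ on the tree.

**Lemma 4** *Suppose $i$ is raised while $(i,j)$ is a candidate. Then the value of $\rho(i)$ after the raise is at most the value of $\rho(j)$ before it. In particular, $\rho(i)\le\rho(j)$ for every candidate $(i,j)$ with a marked tail.*

**Proof:** We claim that $\ell(j)>\ell(i)$ before the raise. If $(i,j)$ is a nontree arc, this holds because it is not admissible. If it is a tree arc, its reduced cost is nonnegative, so $\rho(j)\ge\rho(i)+\theta$. The raise does not take $\rho(i)$ beyond $\theta(\ell(i)+1)$, which proves the first statement. The second follows because $\rho(j)$ never decreases. □

**Lemma 5** *All levels lie between $0$ and $4n-1$.*

**Proof:** We claim that $\rho(i)\le\rho(j)+\epsilon$ whenever $i$ is marked and $j$ is adjacent to it in the tree. Just after $i$ is raised, the tree arc $(i,j)$ has nonnegative reduced cost, so $\rho(i)\le\rho(j)+z_{ij}\le\rho(j)+\epsilon$. Raises that omit $i$ preserve the inequality. When an arc $(i,j)$ enters, the claim holds for it by Lemma 4. It holds for its reversal because $\rho(j)<\rho(i)+\theta$.

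An unmarked node has its initial value of $\rho$, which is at most $(n-1)\epsilon$. While such a node exists, follow the tree from any node to a nearest unmarked one. This shows that $\rho\le2(n-1)\epsilon=(4n-4)\theta$. The last raise adds at most $\theta$. □

**Lemma 6** *Suppose $(i,j)$ enters when $\ell(i)=l$. If at a later time in the round $i$ is eligible and $(i,j)$ is still a candidate, then $\ell(j)>l$ at that time.*

**Proof:** If $(i,j)$ is in the tree at the later time, its reduced cost is nonnegative. Otherwise it has left the tree but remained in $R(B)$, so its reversal was the leaving arc. By Lemma 1, $(i,j)$ had nonnegative reduced cost at that pivot. In either case $\rho(j)\ge\rho(i)+\theta\ge(l+1)\theta$ at some moment, and $\rho(j)$ does not decrease. □

**Lemma 7** *A round makes at most $4nm$ pivots and $O(nm)$ raises. At its end the candidates contain no cycle.*

**Proof:** There are at most $m$ candidates. By Lemma 6, each enters at most once for each level of its tail. Each raise either increases a level or makes the reduced cost of a tree arc zero. A tree arc of reduced cost zero keeps that reduced cost while it stays in the tree. So there are at most $4n^2+4nm$ raises.

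At the end all nodes are marked. Suppose the candidates contain a cycle. By Lemma 4, $\rho$ is constant on it. By the same lemma, for each arc $(i,j)$ of the cycle, $\rho(j)$ had already reached this constant before the last raise of $i$. So the last raise of $j$ strictly precedes the last raise of $i$. This is impossible around a cycle. □

The strongly polynomial part of the next proof adapts the analysis of minimum mean cycle canceling by Radzik and Goldberg [15].

**Theorem 2** *For every choice of admissible entering arcs and of blocking leaving arcs, the method of Figure 1 reaches an optimal basis in at most $1+2n\cdot\min\{\ln(nC),m\}$ rounds. Each round makes at most $4nm$ pivots.*

**Proof:** Suppose rounds $0,\dots,\tau$ are performed. Let $B_t$ be the initial basis of round $t$, let $\epsilon_t=\epsilon(B_t)>0$, and let $\pi_t$ be the potentials used in that round. Let $W_t$ be a simple minimum mean cycle of $R(B_t)$, with $n_t\le n$ arcs.

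Let $t\ge1$. Under $\pi_{t-1}$, every arc of $W_t$ has reduced cost at least $-\epsilon_{t-1}$. By Lemma 7, one of them has reduced cost greater than $-\epsilon_{t-1}/2$. Hence

$$\epsilon_t\le\left(1-\frac1{2n_t}\right)\epsilon_{t-1}. \tag{2}$$

For integral costs, $\epsilon_0\le C$ and $\epsilon_\tau\ge1/n$. This gives $\tau\le2n\ln(nC)$.

For the other bound, the lengths used to compute $\pi_t$ are at least $-(\epsilon_{t-1}-\epsilon_t)$. So

$$-(n-1)(\epsilon_{t-1}-\epsilon_t)\le\pi_t-\pi_{t-1}\le0.$$

Summing over the rounds after $t$ shows that $c^{\pi_\tau}\ge-n\epsilon_t$ on $R(B_t)$. For $e\in A$ let $\gamma_e=|c^{\pi_\tau}_e|$. The cost of $W_t$ is $-n_t\epsilon_t$, so

$$n_t\epsilon_t\le\sum_{e:\ \gamma_e\le n\epsilon_t}\gamma_e .$$

By (2), $1/\epsilon_t-1/\epsilon_{t-1}\ge1/(2n_t\epsilon_t)$. We multiply these two inequalities and sum over $t=1,\dots,\tau$:

$$\frac\tau2\le\sum_{e\in A}\gamma_e\sum_{t\ge1:\ \gamma_e\le n\epsilon_t}\left(\frac1{\epsilon_t}-\frac1{\epsilon_{t-1}}\right).$$

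If $\gamma_e>0$, the inner sum telescopes to at most $n/\gamma_e$. Hence $\tau\le2nm$. □

The data structures of [1] and [16] apply to a round. They spend $O(\log n)$ amortized time on each pivot, each raise, each node that reaches a multiple of the mesh, and each tree arc whose reduced cost reaches zero. There are $O(nm)$ such operations. An arc that is not admissible when scanned from an eligible tail stays so until that tail changes level, so each arc list is scanned at most $4n$ times. Computing $\epsilon(B)$ by Karp's algorithm [10], and $\delta$ by the Bellman–Ford algorithm, takes $O(nm)$ time. With entering arcs taken from *CurrentArc* pointers, a round therefore takes $O(nm\log n)$ time, apart from any time spent choosing among tied blocking arcs.

## 5 Fewer pivots on dense networks

Theorem 2 allows any admissible arc to enter, and we now use this freedom. Let $count(j)$ be the number of pivots, since $j$ reached its present level in this round, whose entering arc had head $j$ and a marked tail.

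**Least-count rule.** Choose any eligible node $i$ that has an outgoing admissible arc. Enter an admissible arc $(i,j)$ for which $count(j)$ is minimum.

The problem of choosing heads resembles the game behind the maximum flow algorithms of Cheriyan and Hagerup [4] and King, Rao and Tarjan [11], and the balls-and-bins game of Fine, Kaplan and Stemmer [7]. The strategies in those papers use randomness or revise earlier choices. Here a choice cannot be revised, since its tail ceases to be eligible. We analyze the deterministic greedy choice directly.

**Theorem 3** *Under the least-count rule a round makes $O(n^2\log^3n)$ pivots, for every choice of blocking leaving arcs. The total number of pivots is*

$$O\big(n^2\cdot\min\{m,\,n\log^3n\}\cdot\min\{\log(nC),\,m\}\big).$$

**Proof:** An unmarked node has not changed level. By Lemma 6, at most $m$ pivots have an unmarked tail.

Fix a level $l$, and consider the pivots whose entering arc has a marked tail of level $l$. By Lemma 4, their heads also have level $l$. Say that a node *departs* when its level passes from $l$ to $l+1$, or when the round ends with the node at level $l$. Order simultaneous departures arbitrarily. For one of these pivots $\alpha$, with head $j$, we define the following.

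* Its *height* $h(\alpha)$ is the value of $count(j)$ just after $\alpha$. Each arc enters at most once at this level, so $h(\alpha)\le2n$.
* Its *duration* $D(\alpha)$ is the number of departures after $\alpha$, up to and including that of $j$. Thus $1\le D(\alpha)\le n$.
* Its *class* is $\lfloor\log_2D(\alpha)\rfloor$. There are at most $\kappa=1+\lfloor\log_2n\rfloor$ classes.
* $b(\alpha)$ is the number of earlier pivots at this level with the same head and class. Thus $b(\alpha)<h(\alpha)$.

We estimate $\Phi=\sum_\alpha b(\alpha)/h(\alpha)$ in two ways.

*By heads.* Suppose a head receives $H>0$ pivots, of which $s_r$ have class $r$. By the Cauchy–Schwarz inequality, they contribute at least

$$\sum_r\frac{s_r(s_r-1)}{2H}\ge\frac H{2\kappa}-\frac12 .$$

So if there are $P_l$ pivots at this level, then

$$P_l\le2\kappa\Phi+\kappa n. \tag{3}$$

*By tails.* Call a pivot *lost* if its entering arc ceases to be a candidate before its head departs. Let $\sigma_l$ be the number of lost pivots at level $l$. An arc ceases to be a candidate at most once, and its head has a single level at that time. Hence $\sum_l\sigma_l\le m$. Each lost pivot contributes less than 1 to $\Phi$.

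Let $\alpha$ and $\beta$ be pivots that are not lost and have the same tail $i$ and the same class, with $\alpha$ the earlier. Let their arcs be $(i,j)$ and $(i,j')$. By Lemma 6, $j$ departs before $\beta$.

At the time of $\alpha$, the arc $(i,j')$ was a candidate. Also $\ell(j')=l$ at that time, by Lemma 4 and because levels do not decrease. The arc was not in the tree, since a tree candidate with an eligible tail leads to a higher level. So it was admissible, and the rule implies that $j'$ had already received at least $h(\alpha)-1$ pivots.

Each of those pivots has duration at least $D(\alpha)+D(\beta)$, and so has a higher class than $\beta$. None of them is counted in $b(\beta)$. Therefore $h(\beta)\ge h(\alpha)+b(\beta)$, and

$$\frac{b(\beta)}{h(\beta)}\le1-\frac{h(\alpha)}{h(\beta)}\le\ln h(\beta)-\ln h(\alpha).$$

Apply this to consecutive pivots that are not lost and have a given tail and class. Together these pivots contribute at most $1+\ln(2n)$. Hence

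$$\Phi\le\sigma_l+n\kappa\,(1+\ln(2n)). \tag{4}$$

Combine (3) and (4) and sum over the $4n$ levels. A round makes $O(m\log n+n^2\log^3n)$ pivots, and $m\le n^2$. The total follows from Theorem 2. □

## 6 Conclusions and Summary

The non-degeneracy assumption cannot simply be dropped from the scaling premultiplier method. Without it, the worst case of a phase grows from $O(nm)$ pivots to $2^{\Omega(n)}$. If the arcs that may enter are fixed one round at a time, however, premultipliers give a strongly polynomial method that places no condition on ties in the ratio test. Its pivot bound exceeds Orlin's by a factor $O(n)$ in general, and by a factor $O(\log^3n)$ when $m=\Theta(n^2)$.

Two questions remain. Our example chooses both the pivoting node and the leaving arc, and we do not know whether some rule for choosing the node makes the unmodified method polynomial under all ties. We also do not know whether the extra factor of $n$ can be avoided on sparse networks.
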